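# Limits of bias correction in beta regression models with many mean and precision effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the two submodels of a beta regression with dispersion covariates can be before the bias in the precision coefficients can no longer be removed. We treat two crossed factors: each mean is shared by $m$ of the $n$ responses and each precision by $r$ of them. The means lie in a known compact interval and the precisions within known constant factors of a level $\Phi\ge1$. The precision link may be logarithmic, square root or identity. For $m\ge3$ and $r\ge16$ we construct estimators with bias at most $Ce^{-cmr}$ and variance of the parametric order. They estimate the average precision coefficient at the rate $n^{-1/2}$ as soon as $mr\ge C\log n$. Conversely, no estimator attains this rate uniformly if $\Phi\ge r/m$ and $mr(\log\log n)^2\le c\log n$. For $m=r$ the critical group size is thus $\sqrt{\log n}$, up to a factor $\log\log n$. We also show that the parametric rate is missed by a power of $n$ in the normal linear model, conditionally on proportionally many Gaussian covariates, when the variance groups have a fixed size.

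## 1 Introduction

Rates and proportions are often analysed with the beta regression model of Ferrari and Cribari-Neto (2004). Simas, Barreto-Souza and Rocha (2010) gave its precision parameter a regression structure of its own. Extending Ospina et al. (2006), they computed the second-order bias of the maximum likelihood estimators (MLEs) by the formula of Cox and Snell (1968). In their simulations the bias is slight for the means and severe for the precisions. Their application has 13 parameters and 32 observations, whereas their expansions keep the numbers $k$ and $h$ of mean and precision parameters fixed as $n$ grows. This leaves open how large $k$ and $h$ may be before every method of correction fails.

Difficulties with many parameters go back to Neyman and Scott (1948). For grouped data, Sartori (2003) and Hahn and Newey (2004) study corrections of the leading bias, and Fernández-Val and Weidner (2016) allow two sets of effects. Dhaene and Weidner (2023) and Bonhomme et al. (2024) give corrections of higher order. A correction of fixed order generally leaves a bias that is a negative power of the group size, so it needs groups whose size is a power of $n$.

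Other work lets $k$ be proportional to $n$. In heteroscedastic linear models, Cattaneo et al. (2018) and Kline et al. (2020) estimate quantities that are linear in the variances. For models with one linear predictor and Gaussian covariates, see Sur and Candès (2019) and Chen et al. (2024). These results do not cover the coefficients of a large log-linear precision model fitted together with a large mean model.

Our goal is to locate the limit of bias correction when both submodels are large. We take the basic design of this kind, in which one factor acts on the mean and a crossed factor acts on the precision. An example is a set of items scored on $(0,1)$ by raters of unequal reliability. For normal responses this is the setting of Grubbs (1948).

The answer depends on the *product* $kh$. Under the conditions in the abstract, the parametric rate is attainable when $kh\le cn^2/\log n$. It is unattainable when $kh$ exceeds a large multiple of $n^2(\log\log n)^2/\log n$. The obstruction needs both submodels, since it disappears when the means are known or the precision is constant. To our knowledge, neither the impossibility nor the product rule has been established before.

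Several tools are borrowed. Estimating a polynomial approximation without bias, and proving a lower bound with two priors, follows Lepski et al. (1999) and Cai and Low (2011). The duality that produces the priors is in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019). Doss and Sethuraman (1989) showed that small bias can force large variance. We use the conjugate structure of the beta family (Diaconis and Ylvisaker, 1979). The identity $\mathrm{Cov}(y,\operatorname{logit}y)=1/\phi$ underlies the closed-form estimators of Tamae et al. (2020). The new steps are low-variance unbiased estimators of polynomials in $1/\phi$ of degree proportional to $mr$, and a lower bound that combines analytic continuation in $\phi$ with Pólya's urn.

Section 2 describes the model. Section 3 constructs the corrected estimators, and Section 4 proves the lower bound. Section 5 treats some special cases and the normal linear model, and Section 6 concludes. One variance calculation is left to the Appendix.

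## 2 The model

Write $\mathcal B(\mu,\phi)$ for the beta distribution with shape parameters $\mu\phi$ and $(1-\mu)\phi$. A *layout* is a set of $n$ cells in a table with $k$ rows and $h$ columns, having $m$ cells in each row and $r$ in each column. Thus
$$n=km=hr,\qquad mr=n^2/(kh).$$
The pattern of cells is otherwise arbitrary. Each cell $(i,j)$ carries one response, the responses are independent, and
$$y_{ij}\sim\mathcal B(\mu_i,\phi_j).$$
This is a linear beta regression with dispersion covariates, with row indicators for the mean and column indicators for the precision. The mean link plays no role.

Fix a compact interval $I\subset(0,1)$ of positive length and numbers $0<a<b$. For $\Phi\ge1$, the parameter space is
$$\Omega_\Phi=\{\mu_i\in I\text{ for all }i,\quad a\Phi\le\phi_j\le b\Phi\text{ for all }j\}.$$
The level $\Phi$ may depend on $n$. Estimators may use $I,a,b$ and $\Phi$. Throughout, $c$ and $C$, with or without subscripts, are positive constants depending only on $I,a,b$. Those without subscripts may change from line to line.

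For some $\lambda\in[0,1]$, the precision coefficients are
$$\theta_j=g(\phi_j/\Phi),\qquad g(z)=\int_1^z s^{\lambda-1}\,ds.$$
Up to an affine map, $\lambda=0,\frac12,1$ give the logarithmic, square-root and identity links, which are the three tabulated by Simas et al. (2010). Our main target is
$$\tau=\frac1h\sum_{j=1}^h e_j\theta_j,$$
for given signs $e_j=\pm1$. It includes the intercept of the precision submodel under sum-to-zero coding, and the contrast between two halves of the columns.

For fixed $\Phi$, the information matrix of one response has eigenvalues bounded away from zero and infinity. The inverse Fisher information therefore assigns to $\tau$ a variance of order $1/n$ in every layout.

The variable $t=\operatorname{logit}y$ has density
$$f(t;\mu,\phi)=\omega(\mu,\phi)e^{-\phi D_\mu(t)},\qquad D_\mu(t)=\int_{t_\mu}^t\{y(s)-\mu\}\,ds\ge0,$$
where $y(s)=e^s/(1+e^s)$, $t_\mu=\operatorname{logit}\mu$ and
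$$\omega(\mu,\phi)=\frac{\Gamma(\phi)\,\mu^{\mu\phi}(1-\mu)^{(1-\mu)\phi}}{\Gamma(\mu\phi)\,\Gamma((1-\mu)\phi)}.$$
Put $q(u)=\min(u^2,|u|)$. For $\mu\in I$ and complex $\phi$ with $\operatorname{Re}\phi\ge a$,
$$c|\phi|^{1/2}\le|\omega(\mu,\phi)|\le C|\phi|^{1/2},\qquad c\,q(t-t_\mu)\le D_\mu(t)\le C\,q(t-t_\mu).\tag{1}$$
The first pair of bounds is Stirling's formula. The second holds because $|y(s)-\mu|$ is of order $\min(|s-t_\mu|,1)$.

If $H$ and $H'$ grow at most polynomially, integration by parts gives
$$E\{(y-\mu)H(t)\}=\phi^{-1}E\{H'(t)\}.\tag{2}$$
Taking $H=e^{s(y-\mu)}$ shows that the derivative of $\log Ee^{s(y-\mu)}$ is at most $|s|/(4\phi)$ in absolute value. Hence
$$Ee^{s(y-\mu)}\le e^{s^2/(8\phi)}.\tag{3}$$

Over the unrestricted parameter space the MLE exists for no sample. Indeed, fix a column $j$, put $\mu_i=y_{ij}$ in its $r$ rows and let $\phi_j\to\infty$. The log-likelihood then grows like $(r/2)\log\phi_j$. Our estimators do not start from the MLE.

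## 3 Bias-corrected estimators of $\theta$

**Theorem 1.** *For every layout with $m\ge3$ and $r\ge16$, and every $\Phi\ge1$, there is an estimator $\tilde\theta$ such that, everywhere on $\Omega_\Phi$ and for all $v\in\mathbb R^h$,*
$$\max_j|E\tilde\theta_j-\theta_j|\le Ce^{-cmr},\qquad \operatorname{Var}(v^T\tilde\theta)\le C|v|^2/r.$$
*In particular, $\tilde\tau=h^{-1}\sum_je_j\tilde\theta_j$ satisfies $E(\tilde\tau-\tau)^2\le C(n^{-1}+e^{-cmr})$.*

Let $\varepsilon\le\min(1,a/2)$ be a sufficiently small positive constant, and put $x_j=1-\varepsilon\Phi/\phi_j$. Then $0<x_j\le1-\varepsilon/b$, and the binomial series gives
$$\theta_j=g(\varepsilon)+\sum_{d\ge1}\gamma_dx_j^d,\qquad \gamma_d=\varepsilon^\lambda\frac{(\lambda+1)\cdots(\lambda+d-1)}{d!}\in(0,1].\tag{4}$$
We shall estimate the powers $x_j^d$ without bias, for all $d$ up to a multiple of $mr$.

Arrange the responses of each row in a cycle, and call those that follow a given response its *companions*. They have the same mean as that response, but other unknown precisions. Fix a response $y\sim\mathcal B(\mu,\phi)$ with logit $t$, and write $x=1-\varepsilon\Phi/\phi$.

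Two companions $y',y''$ suffice for the first power. With $t''=\operatorname{logit}y''$, let
$$W=1-\varepsilon\Phi(y-y')(t-t'').$$
By (1) and (3), $\Phi^2E\{(y-y')^2(t-t'')^2\}\le C$. Together with (2), this gives, for $\varepsilon$ small,
$$EW=x,\qquad EW^2\le1-2\varepsilon/b+C\varepsilon^2\le1-\varepsilon/b.\tag{5}$$

For higher powers, given $\nu\in I$ and $w\in\mathbb C$, define
$$(\mathcal KH)(t)=\Phi\{y(t)-w\}\int_{t_\nu}^tH(s)\,ds,\qquad L_p(t;\nu,w)=(1-\varepsilon\mathcal K)^p1.$$
Then $L_p$ is a polynomial in $w$ of degree at most $p$. When $w=\mu$, (2) says that $E(\mathcal KH)=(\Phi/\phi)EH$. Hence $EL_p(t;\nu,\mu)=x^p$ for every $\nu$.

Given $N\ge0$, we use $2M$ companions, where $M=K_0(N+1)$ and $K_0$ is a large integer constant. Let $\nu$ be the point of $I$ nearest to the average of the first $M$. In $L_p(t;\nu,w)$, replace each power $w^l$ by the average of all products of $l$ distinct companions among the last $M$. Call the result $\hat L_p$. By independence,
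$$E\hat L_p=x^p,\qquad 0\le p\le N.$$
The next lemma, proved in the Appendix, shows that sums of these statistics cancel substantially. We write $\|\cdot\|_2$ for the root mean square.

**Lemma 1.** *If $\varepsilon$ is small enough and $K_0$ is large enough, both depending only on $I,a,b$, then for all $N\ge0$ and all complex $z$ with $|z|=1$,*
$$\Big\|\sum_{p=0}^Nz^p\hat L_p\Big\|_2\le C_1(N+1)^{4/5}.$$

We also need the variance drop inequality (see Madiman and Barron, 2007). If $U_1,U_2,\dots$ are functions of independent variables, and each variable enters at most $L$ of them, then
$$\operatorname{Var}\Big(\sum U_l\Big)\le L\sum\operatorname{Var}(U_l).\tag{6}$$
This follows by applying the Cauchy–Schwarz inequality to each component of the Hoeffding decomposition.

*Proof of Theorem 1.* Choose $K_1\ge1$ with $C_1(2K_1)^{-1/5}\le\frac12$, and put $m_0=2K_0(4K_1+2)+2$.

Suppose first that $m\ge m_0$, and let $d^*=\lfloor mr/(8K_0)\rfloor$. For $1\le d\le d^*$ put
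$$s=\min\{r,\max(16,\lfloor d/K_1\rfloor)\}.$$
Write $2d=N_1+\dots+N_s$, with each $N_i$ equal to $\lfloor2d/s\rfloor$ or $\lceil2d/s\rceil$. Then $N_i+1\le\max(2d^*/r,4K_1)+2$, so each row contains the $2K_0(N_i+1)$ companions required.

Take a batch of $s$ responses from column $j$. From the $i$th, form $\hat L^{(i)}_0,\dots,\hat L^{(i)}_{N_i}$. These $s$ families use different rows and are independent. Let $U$ be the average of the products $\prod_i\hat L^{(i)}_{p_i}$ over all indices with $0\le p_i\le N_i$ and $\sum_ip_i=d$. Then $EU=x_j^d$.

The number of products is the central coefficient of $\prod_i(1+z+\dots+z^{N_i})$. This polynomial is symmetric and unimodal, so the number is at least $\prod_i(N_i+1)/(2d+1)$. The sum of the products is the mean, over the unit circle, of
$$z^{-d}\prod_{i=1}^s\sum_{p=0}^{N_i}z^p\hat L_p^{(i)}.$$
Minkowski's inequality, independence and Lemma 1 give
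$$\|U\|_2\le(2d+1)\{C_1(s/2d)^{1/5}\}^s.$$
If $d\ge16K_1$, the quantity in braces is at most $\frac12$ and $s\ge16$, so its $s$th power is at most $C2^{-s}(s/d)^{16/5}$. If $d<16K_1$, then $s=16$. In both cases
$$s\|U\|_2^2\le Cd^{-22/5}.$$

Let $\bar U_{jd}$ be the average of $U$ over $\lfloor r/s\rfloor\ge r/(2s)$ disjoint batches in column $j$. For fixed $d$, the cyclic choice of companions ensures that each response enters at most $Cd$ of the statistics $U$, counting all columns and batches. By (6),
$$\operatorname{Var}\Big(\sum_jv_j\bar U_{jd}\Big)\le Cd^{-17/5}|v|^2/r.\tag{7}$$

Suppose next that $3\le m<m_0$, and let $d^*=r$. For $d\le d^*$, take batches of size $d$ and let $U$ be the product of their $d$ statistics $W$. Again $EU=x_j^d$. By (5) and (6), the variance in (7) is at most $6d(1-\varepsilon/b)^d|v|^2/r$, so (7) still holds.

In both cases $d^*\ge cmr$. Define
$$\tilde\theta_j=g(\varepsilon)+\sum_{d=1}^{d^*}\gamma_d\bar U_{jd}.$$
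By (4), the absolute bias is at most $\sum_{d>d^*}(1-\varepsilon/b)^d\le Ce^{-cmr}$. Adding the standard deviations in (7) gives the variance bound, since $\sum d^{-17/10}<\infty$. ∎

## 4 Limits of bias correction

Put
$$\Lambda=\min\Big\{\frac{\log n}{m},\ \sqrt{\Phi\log n}\Big\}.$$

**Theorem 2.** *There are constants $c_0,c_1$ with the following property. Consider any layout with $m\ge2$, and any $\Phi\ge1$, such that*
$$r\log(m+\Lambda/\Phi)\le c_0\Lambda.\tag{8}$$
*Then every estimator $\hat\tau$ satisfies*
$$\sup_{\Omega_\Phi}P\big(|\hat\tau-\tau|\ge n^{-1/2}e^{c_1\Lambda}\big)\ge\tfrac14.$$

The intervals $I$ and $[a,b]$ may be arbitrarily short. The idea is that a statistic which is almost unbiased on a short interval remains so for much larger precisions, by analyticity. But a column of very high precision is hard to tell from one of still higher precision, because its means are known only through noisy companions.

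We first study one *block*. It consists of responses $y_i\sim\mathcal B(\mu_0+v_i,\phi)$, $i=1,\dots,r$, each with $m-1$ companions of the same mean and of precision $\phi_0=a\Phi$. Here $\mu_0$ is the midpoint of $I$. Let $\rho_0$ be a quarter of the length of $I$, and let $|v|$ be the Euclidean norm. Let $Q$ be the law of the block at $v=0$, $\phi=\phi_0$, and let $\|\cdot\|$ be the norm of $L^2(Q)$.

We need two bounds. By (1), for $\mu\in I$ and $\operatorname{Re}z\ge a$,
$$|f(t;\mu,z\Phi)|\le C|z|^{1/2}f(t;\mu,\phi_0).\tag{9}$$
For complex $u$ with $|u|\le\rho_0$,
$$\int\frac{|f(t;\mu_0+u,\phi_0)|^2}{f(t;\mu_0,\phi_0)}\,dt\le e^{C\Phi|u|^2}.\tag{10}$$
To see (10), let $A(u)=\log\Gamma((\mu_0+u)\phi_0)+\log\Gamma((1-\mu_0-u)\phi_0)$. The integral equals $\exp\{A(2\operatorname{Re}u)+A(0)-2\operatorname{Re}A(u)\}$. The constant and linear terms cancel, and $|A''|\le C\Phi$ on $|u|\le2\rho_0$.

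**Lemma 2.** *There is a constant $K\ge1$, depending only on $I,a,b$, with the following property. Let $J\ge r$ be an integer and $T=K(m+J/\Phi)$. Suppose that a statistic $S\in L^2(Q)$ satisfies*
$$|E_{v,\phi}S-g(\phi/\Phi)|\le e^{-KJT}\qquad\text{for all }|v|\le\rho_0,\ a\Phi\le\phi\le b\Phi.$$
*Then $1+\|S\|>e^JT^{-r}$.*

*Proof.* Suppose instead that
$$(1+\|S\|)T^r\le e^J.\tag{11}$$
We take $K\ge2b$. The constants $c,C$ below do not depend on $K$. Put
$$R=T\Phi=K(J+m\Phi),\qquad \rho^2=\rho_0^2J/(J+m\Phi),$$
so that $m\Phi\rho^2\le J$ and $R\rho^2=K\rho_0^2J$.

*Step 1: continuation to large precisions.* Fix a real $v$ with $|v|\le\rho$. By (9), (10) and the Cauchy–Schwarz inequality, $F_v(z)=E_{v,z\Phi}S$ is holomorphic on $\operatorname{Re}z>a$, with
$$|F_v(z)|\le(C|z|)^{r/2}e^{CJ}\|S\|.$$
Also $|g(z)|\le C|z|$ there. Since $r\le J$, for a suitable $C$ the function
$$H(z)=\frac{F_v(z)-g(z)}{C^J(1+\|S\|)z^r}$$
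is bounded by 1 on the half-plane, and by $e^{-KJT}$ on the segment $[(a+b)/2,b]$.

The two-constants theorem (Ransford, 1995, Section 4.3) gives $|H(z)|\le e^{-KJT\varpi(z)}$, where $\varpi$ is the harmonic measure of the segment in the slit half-plane. On the circle $|z-b|=3(b-a)/4$ we have $\varpi\ge c$. Outside this circle, the maximum principle then gives
$$\varpi(z)\ge c\log\left|\frac{z+b-2a}{z-b}\right|.$$
So $\varpi(z)\ge c/z$ for real $z\ge2b$. Using (11), we obtain
$$|F_v(z)-g(z)|\le C^Je^{-cKJ},\qquad T\le z\le2T.\tag{12}$$

*Step 2: Pólya's urn.* Let $Y_1,\dots,Y_r$ be independent $\mathcal B(\mu_0,R)$ variables. Take an integer $0\le N\le R$ and put $\phi=R+N$. Given $Y$, let $Z_i$ be independent binomial$(N,Y_i)$ variables, and put $V_i=(Z_i-N\mu_0)/\phi$. By conjugacy, given $V$ the $Y_i$ are independent $\mathcal B(\mu_0+V_i,\phi)$ variables. Their marginal law, however, does not depend on $\phi$.

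Since $V_i=E(Y_i-\mu_0\mid Z_i)$, Jensen's inequality and (3) give $Ee^{sV_i}\le e^{s^2/(8R)}$. Hence $Ee^{R|V|^2}\le2^{r/2}$, and
$$E(|V|/\rho)^{2J}\le\frac{2^JJ!}{(R\rho^2)^J}\le(C/K)^J.\tag{13}$$

Let $S_v(y)$ be the integral of $S$ over the companions, when these have means $\mu_0+v_i$ and $y=(y_1,\dots,y_r)$ is held fixed. Put $\bar S(y)^2=E_Q(S^2\mid y)$. By (10), $S_v(y)$ is holomorphic in the complex ball $|v|<\rho$ and is bounded on the closed ball by $e^{CJ}\bar S(y)$.

By Cauchy's estimate on complex lines, its homogeneous part of degree $l$ is at most $e^{CJ}\bar S(y)(|v|/\rho)^l$ in modulus. Let $P_v(y)$ be the sum of the parts of degree less than $J$. Treating $|v|\le\rho/2$ and $|v|>\rho/2$ separately, we get, for all real $v$,
$$\big|S_v(y)1_{\{|v|\le\rho\}}-P_v(y)\big|\le3e^{CJ}\bar S(y)(2|v|/\rho)^J.\tag{14}$$

By (9) and (11), $E\bar S(Y)^2\le(CT)^{r/2}\|S\|^2\le C^J$. By (13) and the Cauchy–Schwarz inequality, the right side of (14), evaluated at $(Y,V)$, has expectation at most $(C/\sqrt K)^J$. Moreover,
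$$E\{S_V(Y)1_{\{|V|\le\rho\}}\}=E\{F_V(\phi/\Phi)1_{\{|V|\le\rho\}}\}.$$
Now use (12), the bound $P(|V|>\rho)\le(C/K)^J$ from (13), and $|g(\phi/\Phi)|\le CT\le Ce^J$. These give
$$|EP_V(Y)-g(\phi/\Phi)|\le(C/\sqrt K)^J.\tag{15}$$

The moment $E(V_i^l\mid Y)$ is $\phi^{-l}$ times a polynomial in $N=\phi-R$ of degree at most $l$. The $V_i$ are independent given $Y$, and the law of $Y$ is free of $\phi$. Therefore $EP_V(Y)=\pi(R/\phi)$ for a single polynomial $\pi$ of degree less than $J$.

*Step 3: a divided difference.* Apply (15) with $N=l\lfloor R/J\rfloor$, $l=0,\dots,J$. The corresponding points $s_l=R/\phi$ lie in $[\frac12,1]$ and are at least $1/(8J)$ apart. The absolute values of the weights in their divided difference of order $J$ therefore sum to at most $(16J)^J/J!\le(16e)^J$.

This divided difference annihilates $\pi$. Applied to $s\mapsto g(T/s)$, it has absolute value at least $1/J$, because the $J$th derivative of this function has modulus
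$$T^\lambda(\lambda+1)\cdots(\lambda+J-1)s^{-\lambda-J}\ge(J-1)!$$
on $[\frac12,1]$. Hence $1/J\le(16eC/\sqrt K)^J$. For $K$ large the right side is at most $2^{-J}$, a contradiction. ∎

*Proof of Theorem 2.* Let $J=\lfloor c_2\Lambda\rfloor$, with $c_2\le1$ so small that
$$KJT=K^2(Jm+J^2/\Phi)\le\tfrac18\log n.$$
If $c_0$ is small enough, (8) implies that $J\ge r$, that $J$ exceeds any prescribed constant, and that $r\log T\le J/4$. In particular, $m\le e^{J/4}$ and $mr\le\log n$.

Each column shares rows with at most $r(m-1)$ others. We can therefore select $G=\lceil h/(mr)\rceil$ columns, no two of which share a row. Put
$$\Delta=\frac{e^{J/2}}{8\sqrt G}.$$
Since $G\ge n/\log^2n$ and $J\le\frac18\log n$, we have $\Delta\le n^{-1/8}\le e^{-KJT}$.

Let $\mathcal P$ be the compact set of block parameters $\vartheta=(v,\phi)$ in Lemma 2. Let $f_\vartheta$ be the density of the block with respect to $Q$. It depends continuously on $\vartheta$ in $L^2(Q)$. Consider the open convex subset of $C(\mathcal P)$ formed by the functions
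$$\vartheta\mapsto E_\vartheta S+\alpha+\chi(\vartheta),\qquad\|S\|\le e^{J/2},\quad\alpha\in\mathbb R,\quad\|\chi\|_\infty<\Delta.$$
It does not contain $g(\phi/\Phi)$. Otherwise, evaluating at $(0,\phi_0)$ would give $|\alpha|\le e^{J/2}+C$. Then $1+\|S+\alpha\|\le e^{3J/4}\le e^JT^{-r}$, contrary to Lemma 2.

By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\nu$ on $\mathcal P$, of total mass zero, such that
$$\int g(\phi/\Phi)\,d\nu\ \ge\ e^{J/2}\Big\|\int f_\vartheta\,d\nu\Big\|+\Delta\,|\nu|(\mathcal P).$$
Scale $\nu$ so that the left side equals $\Delta$. Then its positive and negative parts $\nu^\pm$ have equal mass, at most $\frac12$, and $\|\int f_\vartheta\,d\nu\|\le1/(8\sqrt G)$.

Complete $\nu^\pm$ to probability measures $\Pi_\pm$ by adding an atom at $(0,\phi_0)$. The two mixture densities are at least $\frac12$. Their $\chi^2$ divergence, in either direction, is therefore at most $1/(32G)$.

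We now define two priors on $\Omega_\Phi$. Unselected columns have precision $\phi_0$, and rows that meet no selected column have mean $\mu_0$. The selected columns, with their rows, form $G$ disjoint blocks. Draw their parameters independently, from $\Pi_{e_j}$ under the first prior and from $\Pi_{-e_j}$ under the second. The two laws of the data have $\chi^2$ divergence at most $e^{1/32}-1$, and hence total variation distance at most $0.1$.

The two prior means of $\tau$ differ by $\delta=G\Delta/h$. The prior standard deviations are at most $C\sqrt G/h\le Ce^{-J/2}\delta$. So under either prior, $\tau$ lies within $\delta/4$ of its mean with probability at least $0.9$.

Suppose that $P(|\hat\tau-\tau|\ge\delta/4)<\frac14$ throughout $\Omega_\Phi$. Choosing the prior whose mean is nearer to $\hat\tau$ gives a test whose two error probabilities sum to at most $0.7$. The total variation bound forces that sum to be at least $0.9$, a contradiction. Finally,
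$$\frac\delta4=\frac{e^{J/2}\sqrt G}{32h}\ge\frac{e^{J/2}}{32\sqrt{mn}}\ge n^{-1/2}e^{J/4}\ge n^{-1/2}e^{c_1\Lambda}.\qquad∎$$

Along a sequence of layouts with $m\ge2$ and levels $\Phi\ge1$, call $\tau$ *root-$n$ estimable* if some estimators make $\sqrt n(\hat\tau-\tau)$ bounded in probability, uniformly over $\Omega_\Phi$.

**Corollary 1.** *For suitable constants $c$ and $C$, as $n\to\infty$:*

1. *if $m\ge3$, $r\ge16$ and $mr\ge C\log n$, then $\tau$ is root-$n$ estimable;*
2. *if $\Phi\ge r/m$ and $mr(\log\log n)^2\le c\log n$, then it is not;*
3. *if $\Phi\ge\log n$ and $mr\log m\le c\log n$, then it is not.*

*Proof.* Part 1 follows from Theorem 1.

In part 2, $\log(m+\Lambda/\Phi)\le2\log\log n$ for large $n$. Also $r\log\log n$ is at most a small multiple of $(\log n)/m$. Since $r^2\le\Phi mr$, it is at most a small multiple of $\sqrt{\Phi\log n}$ as well. So (8) holds.

In part 3, $\Lambda=(\log n)/m$ and $\Lambda/\Phi\le1$, so (8) again holds.

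Finally, (8) forces $\Lambda\to\infty$. If $m\le\sqrt{\log n}$, then $\Lambda\ge\sqrt{\log n}$. Otherwise $\Lambda\ge c_0^{-1}\log m\ge(2c_0)^{-1}\log\log n$. Theorem 2 now gives parts 2 and 3. ∎

## 5 Some special cases

### 5.1 Submodels of equal size, and groups of fixed size

If $k=h$, then $m=r$, and Corollary 1 applies at every level $\Phi\ge1$. Root-$n$ estimation is possible for $m\ge C\sqrt{\log n}$ and impossible for $2\le m\le c\sqrt{\log n}/\log\log n$.

If $m\ge3$ is fixed and $\Phi\ge\log n$, parts 1 and 3 match up to constants. The critical number of precision parameters is then of order $n/\log n$.

If $m\ge2$ and $r$ are both fixed, then $k/n$ and $h/n$ are constants, which may be as small as we like. For large $n$, every estimator has worst-case error at least $n^{-1/2}\exp(c\sqrt{\log n})$ when $\Phi=1$, in the sense of Theorem 2. When $\Phi\ge\log n$ the bound is $n^{-1/2+c/m}$. This covers analytical corrections of any order, the method of Firth (1993) and every bootstrap scheme.

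### 5.2 Known means, constant precision and the reciprocal link

If the means are known, take $\nu=w=\mu$ in Section 3. No companions are needed, Lemma 1 follows from (16) and (17) below, and we may take $d^*=\infty$. For every $r\ge16$ the resulting estimator of $\tau$ is exactly unbiased, with variance at most $C/n$.

If the means are unknown and $m\ge3$, the statistics $\Phi(y-y')(t-t'')$ are unbiased for $\Phi/\phi$. By (6), their covariance matrix has bounded norm. Under a constant precision, their average gives a root-$n$ estimator of $\Phi/\phi$, and hence of $g(\phi/\Phi)$. Under the reciprocal link, which is outside our range of $\lambda$, their signed average is an un:biased root-$n$ estimator of the analogue of $\tau$.

### 5.3 The normal linear model with dispersion covariates

The obstruction is not confined to indicator covariates in the mean. Let $y$ be normal with mean $X\beta$, $\beta\in\mathbb R^k$, and independent coordinates. Let these form $h=n/r$ given groups of size $r$, with precision $\phi_j\in[a,b]$ in group $j$. Define $\tau$ as before, with $\Phi=1$. For $\lambda=0$ this is a case of the model of Harvey (1976).

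**Theorem 3.** *Fix $r\ge1$ and $0<\kappa<1$. Let $\kappa n\le k\le n$, and let $X$ have independent standard normal entries. With probability tending to one, $X$ is such that every estimator satisfies*
$$\sup_{\beta,\phi}P\big(|\hat\tau-\tau|\ge n^{-1/2+c\kappa}\,\big|\,X\big)\ge\tfrac14,$$
*where $c$ depends only on $a$ and $b$.*

*Proof.* Select $G=\lfloor\kappa n/(4r)\rfloor$ groups, and let $X_1$ consist of their rows, of which there are at most $k/4$. With probability tending to one, $X$ has norm at most $3\sqrt n$ and the least singular value of $X_1$ is at least $\sqrt k/3$ (Davidson and Szarek, 2001).

Restrict to $\beta=X_1^T(X_1X_1^T)^{-1}v$, and give the unselected groups precision $a$. The selected responses have mean $v$. The others have mean $Av$, for a matrix $A$ whose squared norm is at most $m=\lceil81/\kappa\rceil$.

The unselected responses can be simulated from $y'\sim N(v,\mathrm{Id}/(am))$. To do so, add to $Ay'$ independent normal noise with covariance $(\mathrm{Id}-AA^T/m)/a$. It therefore suffices to consider $G$ independent blocks, each consisting of
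$$y_i\sim N(v_i,1/\phi),\qquad y_i'\sim N(v_i,1/(am)),\qquad i=1,\dots,r.$$

Lemma 2 holds for these blocks with $T=R=Km$ and $\rho_0=\rho=\sqrt{J/m}$. Its proof changes in three places.

- Inequality (9) holds for all real means. For a normal observation of precision $\phi'$, the integral in (10) equals $e^{\phi'|u|^2}$ for every complex $u$. Since $m\rho^2=J$, the factors $e^{CJ}$ are unchanged.
- In Step 2, take $Y_i\sim N(0,1/R)$ and $V_i=(NY_i+\sqrt N Z_i)/\phi$, with independent standard normal $Z_i$ and any real $N\in[0,R]$. Then $Y_i\mid V\sim N(V_i,1/\phi)$. As $V_i$ is centred normal with variance at most $1/R$, and $R\rho^2=KJ$, the bound $(C/K)^J$ in (13) holds. The moment $E(V_i^l\mid Y)$ is again a polynomial in $1/\phi$ of degree at most $l$.
- In Step 3, take $N=lR/J$.

Now put $J=\lfloor\log n/(8K^2m)\rfloor$. For large $n$ we have $J\ge r$, $r\log T\le J/4$ and $\Delta\le n^{-1/8}$. The proof of Theorem 2 then gives the lower bound $e^{J/2}\sqrt G/(32h)$, which exceeds $n^{-1/2+c\kappa}$ for large $n$. ∎

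## 6 Conclusions

In beta regression with crossed factors, the rows and columns multiply their contributions to bias removal. Each response and its companions support a polynomial in $1/\phi$ of degree proportional to $m$, and a column combines $r$ of these. This gives a bias exponentially small in $mr$, with variance of the parametric order. When $\Phi\ge r/m$, no method attains the rate $n^{-1/2}$ with substantially less replication.

The two bounds do not match completely. They differ by a factor $(\log\log n)^2$ in $mr$, or by $\log m$ at high precision. We have not located the threshold when $r$ is much larger than $m\Phi$, or when $m=2$ or $r<16$. Theorem 1 concerns the precision coefficients in factor designs, and we do not claim that its variance attains the information bound.

## Appendix

We prove Lemma 1.

**Rescaling.** Fix $\nu\in I$ and put
$$u=\sqrt\Phi\,(t-t_\nu),\quad\psi(u)=\Phi D_\nu(t),\quad\xi=\sqrt\Phi\,(w-\nu),\quad\xi_0=\sqrt\Phi\,(\mu-\nu).$$
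In these variables $(\mathcal KH)(u)=\{\psi'(u)-\xi\}\int_0^uH$. Uniformly in $\nu$ and $\Phi\ge1$,
$$\psi(0)=\psi'(0)=0,\quad0<\psi''\le\tfrac14,\quad|\psi'(u)|\ge c\min(|u|,1),\quad\psi\ge cq.$$
By (1), $D_\nu\le CD_\mu+C(\mu-\nu)^2$. So, for a constant $\alpha>0$, the density of $u$ is at most
$$C\exp\{C\xi_0^2-\alpha\psi(u)\}.\tag{16}$$
Take $\varepsilon\le\alpha/8$, and write $\|H\|_*^2=\int|H|^2e^{-\alpha\psi}\,du$. We shall show that, for all complex $\xi$ and $|z_0|=1$,
$$\Big\|\sum_{p=0}^Nz_0^pL_p\Big\|_*\le C(N+1)^{4/5}e^{CN|\xi|^2}.\tag{17}$$

**The generating function.** On each bounded interval, the Volterra operator $\mathcal K$ has spectral radius zero. Thus, for $|z|<1$,
$$\sum_{p\ge0}z^pL_p=\frac{H_z}{1-z},\qquad H_z=(1+\zeta\mathcal K)^{-1}1,\qquad\zeta=\frac{\varepsilon z}{1-z}.$$
Solving the linear differential equation for $\int_0^uH_z$ gives
$$H_z(u)=1-\zeta\{\psi'(u)-\xi\}\int_0^uk(u,s)\,ds,\qquad k(u,s)=e^{-\zeta\{\psi(u)-\psi(s)\}+\zeta\xi(u-s)}.\tag{18}$$
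We claim that, for a small constant $c_3$,
$$\|H_z\|_*\le C|1-z|\,\delta^{-3/4}\qquad\text{if }|z|=1-\delta,\quad0<\delta\le\tfrac12,\quad|\xi|^2\le c_3\delta.\tag{19}$$
We treat $u\ge0$; negative $u$ is handled in the same way.

Put $\sigma=|1-z|^{1/2}$ and $\eta=1+\delta/\sigma^4$. Then $\sqrt\delta\le\sigma\le\sqrt2$ and $\eta\sigma^2\le3$. Since $2\operatorname{Re}\zeta/\varepsilon=(1-|z|^2)/|1-z|^2-1$, we have
$$\operatorname{Re}\zeta\ge\varepsilon(\eta/2-1),\qquad|\zeta|\le\varepsilon/\sigma^2,\qquad|\zeta\xi|\le\varepsilon\sqrt{c_3\eta}.$$
For $0\le s\le u$, convexity gives $\psi(u)-\psi(s)\ge\psi(u-s)\ge cq(u-s)$. Also $\sqrt\eta\,(u-s)\le1+\eta q(u-s)$. Hence, for $c_3$ small,
$$|k(u,s)|\le C\exp\big[\varepsilon\psi(u)-\varepsilon\eta\{\psi(u)-\psi(s)\}/4\big].\tag{20}$$

For $u\le\sigma$, (18) and (20) give $|H_z|\le C$. This range contributes at most $C\sigma^{1/2}$ to the norm.

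For $s\ge\sigma$ we have $\psi'(s)\ge2|\xi|$ if $c_3$ is small. Since $\partial_sk=\zeta\{\psi'(s)-\xi\}k$, integration by parts gives, for $u>\sigma$,
$$H_z(u)=-\{\psi'(u)-\xi\}\left[\zeta\int_0^\sigma k(u,s)\,ds-\frac{k(u,\sigma)}{\psi'(\sigma)-\xi}+\int_\sigma^u\frac{k(u,s)\psi''(s)}{\{\psi'(s)-\xi\}^2}\,ds\right].$$

Consider the first two terms and the part $s\le u/2$ of the last integral. We have $\eta\psi(\sigma)\le C$, $\psi(u/2)\le\psi(u)/2$ and $\int_\sigma^\infty\psi''/\psi'^2\le C/\sigma$. So they contribute at most
$$C\sigma^{-1}u\,e^{\varepsilon\psi(u)-\varepsilon\eta\psi(u)/8}$$
to $|H_z(u)|$. This function has norm at most $C\sigma^{-1}\eta^{-3/4}$.

In the remaining part, $\psi'(s)\ge c\bar u$, where $\bar u=\min(u,1)$. By (20), it contributes at most
$$Ce^{\varepsilon\psi(u)}\,u\,\bar u^{-2}\min\{u,1/(\eta\bar u)\}.$$
This is at most $C\min\{1,1/(\eta u^2)\}$ for $u\le1$, and at most $Cue^{\varepsilon\psi(u)}/\eta$ for $u>1$. Its norm is at most $C\eta^{-1/4}$.

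Because $\eta\ge\delta/\sigma^4$ and $\sigma^2\ge\delta$, each of $\sigma^{1/2}$, $\sigma^{-1}\eta^{-3/4}$ and $\eta^{-1/4}$ is at most $\sigma^2\delta^{-3/4}$. This proves (19).

**Partial sums.** Suppose that $|\xi|^2\le c_3/2$, and take $\delta=\max\{1/(N+2),|\xi|^2/c_3\}$. By Cauchy's formula, the sum in (17) is the mean over $|z|=1-\delta$ of
$$\frac{H_z}{1-z}\sum_{p=0}^N(z_0/z)^p.$$
The mean modulus of the geometric sum is at most $C(1-\delta)^{-N}\log(N+2)$. By (19), the norm in (17) is at most
$$C(N+2)^{3/4}\log(N+2)\,e^{2N|\xi|^2/c_3},$$
which proves (17) in this case.

Suppose that $|\xi|^2>c_3/2$, and take $|z|=c_4/|\xi|$. For $c_4$ small we have $|z|\le\frac12$, $|\zeta|\le\varepsilon$ and $|\zeta\xi u|\le1+\varepsilon\psi(u)$. Then (18) gives $|H_z|\le C(1+u^2)e^{2\varepsilon\psi}$, so $\|H_z\|_*\le C$. Cauchy's estimate gives $\|L_p\|_*\le C(|\xi|/c_4)^p$. The sum over $p\le N$ is at most $Ce^{CN|\xi|^2}$, and (17) follows again.

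**Substitution of the companions.** Condition on $\nu$ and $t$, and write
$$\sum_{p\le N}z_0^pL_p=\sum_{l\le N}a_l(\xi-\xi_0)^l.$$
The substitution of Section 3 sends a polynomial to the unique symmetric function of $M$ variables that is affine in each and agrees with the polynomial on the diagonal. It therefore replaces $(\xi-\xi_0)^l$ by the average $U_l$ of the products of $l$ distinct variables $\sqrt\Phi(y'-\mu)$.

These variables are independent and centred, with variance at most $1/(4a)$. Hence the $U_l$ are orthogonal, and
$$EU_l^2\le(4a)^{-l}\binom Ml^{-1}\le\frac{l!}{(aM)^l}=E|Z|^{2l},$$
where $Z$ is an independent circular complex normal variable with $E|Z|^2=1/(aM)$. The powers of $Z$ are also orthogonal, so
$$E\Big|\sum_la_lU_l\Big|^2\le E\Big|\sum_la_lZ^l\Big|^2.$$
Integrate over $t$ using (16), and apply (17) at $\xi=\xi_0+Z$. This gives
$$E\Big|\sum_{p=0}^Nz_0^p\hat L_p\Big|^2\le C(N+1)^{8/5}\,E\exp\{C(N+1)(\xi_0^2+|Z|^2)\}.$$
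Projection onto $I$ does not increase the distance to $\mu$, so (3) gives $P(|\xi_0|>s)\le2e^{-2aMs^2}$. Since $M=K_0(N+1)$, the last expectation is bounded once $K_0$ is large enough. ∎
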